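# Tight Competitive Ratios for Resource Procurement in a Hybrid Edge-Cloud Computing System

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge node with $w$ local virtual machines can rent more from a cloud, either on demand or through one type of fixed-term reservation. Dinh, Liang, Quek, and Shin gave an online algorithm with competitive ratio $\max\{6,2p/\lambda\}$, where $p>\lambda>0$ are the per-slot surcharges of on-demand and local processing over reserved processing. We lower the ratio to $2$ deterministically, and to $e/(e-1)$ with randomization against an oblivious adversary. We also obtain the dependence on the prices. Let $p'$ be the on-demand price, $\gamma$ the upfront fee, and $\tau>\gamma/p$ the reservation period. For every $w$, we achieve the randomized ratio
$$\frac{1}{1-(p/p')\,se^{-s}},\qquad s=\min\{1,\;p\tau/\gamma-1\},$$
and prove it optimal up to a discretization factor $1+O(p/\gamma)$. When $p\tau<2\gamma$, this improves on the known ratio even without an edge. Up to the same factor, we determine the optimal deterministic ratio for $w=0$ and in the limit $w\to\infty$. It is $2$, up to that factor, for every $w$ if reserved usage is free and $\lambda\tau\ge2\gamma$.

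**Index Terms.** Edge computing, reserved instances, online algorithms, competitive analysis.

## I. Introduction

Cloud providers sell virtual machines (VMs) by the hour and through long-term reservations. A reservation lowers the hourly price, but its fee is wasted if demand disappears. An edge node also owns a few VMs, so the value of a reservation depends on whether it displaces cheap local processing or expensive on-demand rental. The node must judge this value before it sees future demand.

Dinh *et al.* [1] formalized this problem. They gave a pseudo-polynomial offline $2$-approximation and a deterministic online algorithm with ratio $\max\{6,2p/\lambda\}$. To our knowledge, this is the best online guarantee published for their model. It is unbounded as the local cost approaches the reserved usage price. In contrast, Wang *et al.* [2] obtained ratios of at most $2$ and $e/(e-1)$ when there is no edge.

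This paper shows that the edge causes no such loss, and identifies how the best ratio depends on the prices. Let $\theta<\lambda'<p'$ be the per-slot prices of reserved, local, and on-demand VMs, and put $\lambda=\lambda'-\theta$ and $p=p'-\theta$. We assume $p\tau>\gamma$, since otherwise it is optimal never to reserve. Define
$$
\zeta_{\rm det}(q)=\min\Big\{2-\frac{\theta}{q},\ \max\Big\{1,\frac{q\tau}{\gamma+\theta\tau}\Big\}\Big\},\qquad q\in\{\lambda',p'\},
$$
$$
\zeta_{\rm ran}=\frac{1}{1-(p/p')se^{-s}},\qquad s=\min\Big\{1,\frac{p\tau}{\gamma}-1\Big\}.
$$
Our contributions are the following.

- For every edge capacity, we give a deterministic algorithm with ratio $\zeta_{\rm det}(p')\le2$, and a randomized algorithm with ratio $\zeta_{\rm ran}\le e/(e-1)$ against an oblivious adversary (Propositions 2 and 3). Both store $O(\tau)$ numbers.
- We prove that $\zeta_{\rm ran}$ is optimal for every $w$, up to a factor $1+O(p/\gamma)$. The ratio $\zeta_{\rm det}(p')$ is optimal in the same sense if $w=0$, or if $\theta=0$ and $\lambda\tau\ge2\gamma$ (Propositions 4 and 5). For the one-year contracts listed in [1], $p/\gamma<0.0003$.
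- For fixed prices and $\tau$, we give a deterministic algorithm with ratio $\max\{\zeta_{\rm det}(\lambda'),\zeta_{\rm ran}\}+O(1/\log w)$ (Proposition 6). Its limit matches our lower bounds up to the same factor. Thus a large, inexpensive edge can replace randomization.

Section II reviews earlier work, and Section III gives the model. Sections IV and V treat the offline and online problems. Section VI evaluates the bounds, and Section VII concludes.

## II. Related Work

The optimal randomized ratio $e/(e-1)$ for ski rental, and the exponential threshold distribution that attains it, are due to Karlin *et al.* [3]. Fleischer [4] introduced the Bahncard problem, in which purchases expire. Karlin, Kenyon, and Randall [5] attained its optimal randomized ratio by drawing one threshold for the entire input.

Apart from [1], the closest work is that of Wang *et al.* [2]. For multiple VMs and $w=0$, they give the ratios $2-\theta/p'$ and $e/(e-1+\theta/p')$, which are optimal in the worst case over the other parameters. Our Algorithm 1 uses their sliding window and "phantom" reservations, with marginal savings in place of their count of on-demand slots. Our Lemmas 2 and 3 extend estimates of theirs to a nonlinear operating cost. Integration over thresholds also comes from [2], [5]. Our threshold distribution differs from that of [2]: it depends on $\tau$ and may choose never to reserve. At $w=0$, our randomized ratio equals theirs if $p\tau\ge2\gamma$ and is strictly smaller otherwise.

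Ski rental with a bounded season and a single purchase was studied by Epstein and Zebedat-Haider [6] and by Hartline *et al.* [7], who solve the randomized finite-horizon game. Our lower bounds embed that game. Our upper bounds must also handle arbitrarily many overlapping purchases over an unbounded horizon. An expression of the form $1/(1-se^{-s})$ appears in Kumar *et al.* [8] for a different variant, where a minimum season length is known.

Several reservation types lead to Meyerson's parking permit problem [9]. Coester and Turoczy [10] recently found its exact deterministic ratio and nearly exact randomized ratio for unit demand. Hu *et al.* [11] studied multiple units of demand. These models have no option of limited capacity.

## III. System Model and Problem Statement

### A. Edge and Cloud Resources

We use the model of [1]. In slot $t\in\{1,\dots,T\}$, the node observes a demand $d_t\in\mathbb N=\{0,1,\dots\}$ and then makes $r_t\in\mathbb N$ reservations. Each costs $\gamma>0$ and is active in slots $t,\dots,t+\tau-1$. The number active in slot $t$ is
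$$n_t=n_t(\mathbf r)=\sum_{i\in W_t}r_i,\qquad W_t=\{\max(1,t-\tau+1),\dots,t\}.$$
Since $0\le\theta<\lambda'<p'$, requests go first to reserved VMs, then to the $w$ local VMs, and finally to on-demand VMs.

### B. Problem Formulation

With $x$ active reservations, the operating cost of slot $t$ is $\theta d_t+f_t(x)$, where
$$f_t(x)=\lambda(d_t-x)^++(p-\lambda)(d_t-x-w)^+.$$
The node seeks a schedule $\mathbf r$ that minimizes
$$c(\mathbf r)=\sum_{t=1}^T\big[\gamma r_t+f_t(n_t)+\theta d_t\big].\tag{1}$$
Each $f_t$ is convex and non-increasing. The marginal saving
$$g_t(x)=f_t(x)-f_t(x+1)$$
is therefore non-increasing. For integer $x$, it lies in $\{0,\lambda,p\}$.

Write $c^*$ for the minimum of (1), $|\mathbf r|=\sum_t r_t$, $D=\sum_t d_t$, and $d^{\max}=\max_t d_t$. From $\tau|\mathbf r|\ge\sum_t n_t$ and $f_t(x)\ge\lambda(d_t-x)^+$, we get
$$c^*\ge\kappa D,\qquad \kappa=\min\{\lambda',\ \theta+\gamma/\tau\}.\tag{2}$$

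### C. Competitive Ratios

**Definition 1.** An online algorithm has competitive ratio $\zeta$ if its expected cost is at most $\zeta c^*$ on every demand sequence fixed in advance.

**Remark 1.** The analysis in [1] drops the constant $\theta D$ from (1). The resulting objective, called $\mathscr P_1$ there, is (1) with per-slot prices $0,\lambda,p$. All our results apply to it by taking $\theta=0$.

## IV. Offline Resource Procurement and Allocation

### A. Algorithm Description

The offline algorithm finds an optimal vertex of the linear program
$$\min\sum_t(\gamma r_t+\lambda a_t^w+pa_t^o)\quad\text{s.t.}\quad n_t+a_t^w+a_t^o\ge d_t,\quad 0\le a_t^w\le w,\quad r_t,a_t^o\ge0 .$$

### B. Performance Guarantee

Its exactness is an instance of the classical consecutive-ones argument in capacity scheduling [12].

**Proposition 1.** *An optimal offline schedule can be computed in polynomial time.*

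*Proof.* For fixed $\mathbf r$, the cheapest feasible pair $(a_t^w,a_t^o)$ costs $f_t(n_t)$. The covering constraints form a $0/1$ matrix whose ones are consecutive in each column. Such a matrix is totally unimodular, so integer right-hand sides and variable bounds give integer vertices [13, Ch. 19]. An optimal vertex can be found in polynomial time. ∎

The online analysis needs the optimum as a function of the fee. For $z\ge0$, let
$$V(z)=\min_{\mathbf r\in\mathbb N^T}\Big\{z|\mathbf r|+\sum_t f_t(n_t)\Big\},$$
so that $c^*=V(\gamma)+\theta D$.

**Lemma 1.** *The function $V$ is non-decreasing, concave, and piecewise linear, with $V(0)=0$ and $V(p\tau)=\sum_t f_t(0)\le pD$. If $V$ is differentiable at $z>0$ and $\mathbf r$ attains $V(z)$, then $|\mathbf r|=V'(z)$.*

*Proof.* We may restrict to $r_t\le d^{\max}$, so $V$ is the minimum of finitely many non-decreasing affine functions. Taking $r_t=d_t$ gives $V(0)=0$. One reservation saves at most $p\tau$, so the empty schedule attains $V(p\tau)$. Finally, the affine function of a minimizer has slope $|\mathbf r|$, lies above $V$, and touches it at $z$. ∎

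## V. Online Resource Procurement and Allocation

### A. Algorithm Description

The algorithm keeps a counter $x_i$ for each slot. It reserves whenever one more VM would have saved more than a threshold $z$ over the current window. As in [2], a new reservation is also credited to the recent past, so that the same saving is not counted twice.

> **Algorithm 1** (threshold $z\ge0$). Initially all $x_i$ and $r_i$ are zero. In slot $t$:
>
> 1. Observe $d_t$.
> 2. While $\sum_{i\in W_t}g_i(x_i)>z$, add one to $r_t$ and to every $x_i$ with $|i-t|<\tau$.
> 3. Serve the demand with reserved, local, and on-demand VMs, in that order.

The loop terminates because $g_i(x)=0$ for $x\ge d_i$. Its number of iterations can be found by bisection. Hence a slot takes $O(\tau\log(2+d^{\max}))$ time, and $O(\tau)$ numbers are stored. The threshold $z=p\tau$ never reserves.

The **deterministic version** uses $z=\gamma$ if $2-\theta/p'\le p'\tau/(\gamma+\theta\tau)$, and $z=p\tau$ otherwise.

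The **randomized version** draws $z$ once, before the first slot. It takes $z=\gamma y$, where $y$ has density $\zeta_{\rm ran}se^{y-s}$ on $[0,s]$. With the remaining probability $\mu$, it takes $z=p\tau$. Since $\zeta_{\rm ran}-1=\zeta_{\rm ran}(p/p')se^{-s}$, we have
$$\mu=1-\zeta_{\rm ran}s(1-e^{-s})=\zeta_{\rm ran}(1-s)+(\zeta_{\rm ran}-1)\frac{\theta}{p}\ \ge0.\tag{3}$$

### B. Performance Guarantee

Fix the demands and $z$. Let $t_1\le\dots\le t_N$ be the times of the algorithm's reservations, and put $t_{N+1}=T+1$. Let $x^j$ be the counter vector after $j$ reservations, with $x^0=0$. Then
$$\sum_{i\in W_{t_{j+1}}}g_i(x_i^j)>z\qquad(0\le j<N),\tag{4}$$
$$\sum_{i\in W_t}g_i(x_i^j)\le z\qquad(0\le j\le N,\ 1\le t<t_{j+1}).\tag{5}$$
Inequality (4) is the loop condition. For (5), the loop of slot $t$ ended with counters at most $x^j$, and each $g_i$ is non-increasing.

We first bound the number of reservations.

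**Lemma 2.** *If $\mathbf r^*$ attains $V(z)$, then $N\le|\mathbf r^*|$.*

*Proof.* Let $n_i^*=n_i(\mathbf r^*)$ and $R_t=\sum_{i\le t}r_i^*$, with $R_t=0$ for $t\le0$. We prove $R_{t_j}\ge j$ by strong induction on $j$. Put $t=t_j$.

Adding a reservation at the first slot of $W_t$ cannot improve $\mathbf r^*$. Hence $\sum_{i\in W_t}g_i(n_i^*)\le z$. By (4) and monotonicity, some $i\in W_t$ has $n_i^*\ge x_i^{j-1}+1$.

Let $k$ be the number of indices $h<j$ with $t_h\le i-\tau$. Every other $h<j$ satisfies $i-\tau<t_h\le t<i+\tau$, so $x_i^{j-1}=j-1-k$. Also $R_{i-\tau}\ge k$, trivially if $k=0$ and by induction otherwise. Therefore
$$R_t\ge R_i=R_{i-\tau}+n_i^*\ge k+(j-k)=j.\qquad∎$$

Next we bound the operating cost.

**Lemma 3.** *The schedule of Algorithm 1 satisfies $\sum_i f_i(n_i)\le V(z)$.*

*Proof.* At the end of slot $i$, the counter $x_i$ equals $n_i$. It is later raised exactly by the reservations with $i<t_j<i+\tau$. Telescoping gives
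$$\sum_i f_i(n_i)-\sum_i f_i(x_i^N)=\sum_{j=1}^N\ \sum_{i\in W_{t_j}\setminus\{t_j\}}g_i(x_i^{j-1})\le zN.\tag{6}$$
Here each inner sum is empty or ranges over a subset of $W_{t_j-1}$, so (5) applies.

For $0\le j\le N$, define the residual optimum
$$\Phi_j=\min_{\mathbf b\in\mathbb N^T}\Big\{z|\mathbf b|+\sum_i f_i\big(x_i^j+n_i(\mathbf b)\big)\Big\}.$$
Thus $\Phi_0=V(z)$. Let $\mathbf b$ attain $\Phi_j$ with the fewest reservations.

We claim that no reservation of $\mathbf b$ has its last active slot $v$, within the horizon, before $t_{j+1}$. Deleting such a reservation would save $z$. It would raise the operating cost by at most $\sum_{i\in W_v}g_i(x_i^j)$, which is at most $z$ by (5). This contradicts the choice of $\mathbf b$.

For $j=N$, the claim gives $\mathbf b=0$, so $\Phi_N=\sum_i f_i(x_i^N)$.

For $j<N$, put $t=t_{j+1}$. Some reservation of $\mathbf b$ is active in a slot of $W_t$. Otherwise, by (4), adding one at the first slot of $W_t$ would improve $\mathbf b$. This reservation starts no later than $t$ and, by the claim, ends no earlier than $t$. All its active slots therefore satisfy $|i-t|<\tau$. Deleting it while replacing $x^j$ by $x^{j+1}$ lowers no argument of any $f_i$. Hence $\Phi_{j+1}\le\Phi_j-z$.

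Summing over $j$ gives $zN+\sum_i f_i(x_i^N)\le V(z)$. Together with (6), this proves the lemma. ∎

By Lemma 3, the cost $c_z$ of Algorithm 1 satisfies
$$c_z\le V(z)+\gamma N+\theta D.\tag{7}$$
We can now prove the two main guarantees.

**Proposition 2.** *For every $w\ge0$, the deterministic version of Algorithm 1 has competitive ratio $\zeta_{\rm det}(p')\le2$.*

*Proof.* Assume $D>0$, since otherwise the cost is zero.

For $z=\gamma$, Lemma 2 gives $\gamma N\le V(\gamma)$, so $c_\gamma\le c^*+V(\gamma)$ by (7). Since $V(\gamma)\le pD$, we have $c^*\ge(1+\theta/p)V(\gamma)$. Thus
$$c_\gamma\le(1+p/p')c^*=(2-\theta/p')c^*.$$

For $z=p\tau$, put $U=V(p\tau)\le pD$. Concavity and $V(0)=0$ give $V(\gamma)\ge\gamma U/(p\tau)$. Hence
$$\frac{c_{p\tau}}{c^*}\le\frac{U+\theta D}{\gamma U/(p\tau)+\theta D}\le\frac{p'\tau}{\gamma+\theta\tau},$$
because the middle expression is non-decreasing in $U$ when $\gamma<p\tau$. The algorithm uses the threshold with the smaller bound. ∎

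**Proposition 3.** *For every $w\ge0$, the randomized version of Algorithm 1 has competitive ratio $\zeta_{\rm ran}\le e/(e-1)$.*

*Proof.* Write $\zeta=\zeta_{\rm ran}$, $\rho=p\tau/\gamma$, and $v(y)=V(\gamma y)$. Lemmas 1 and 2 and (7) give
$$c_{\gamma y}\le v(y)+v'(y)+\theta D$$
for all but finitely many $y$. Moreover $c_{p\tau}=v(\rho)+\theta D$. Since $v(0)=0$,
$$\int_0^s e^{y-s}\big(v(y)+v'(y)\big)\,dy=v(s).$$
Using (3) and $v(\rho)\le pD$, we obtain
$$\mathbb E[c_z]\le\zeta s\,v(s)+\mu\,v(\rho)+\theta D\le\zeta\big[s\,v(s)+(1-s)\,v(\rho)\big]+\zeta\theta D.$$
If $s=1$, the bracket equals $v(1)$. If $s<1$, then $\rho=1+s$ and $s\cdot s+(1-s)\rho=1$, so the bracket is at most $v(1)$ by concavity. In both cases,
$$\mathbb E[c_z]\le\zeta\big(v(1)+\theta D\big)=\zeta c^*.$$
Finally, $se^{-s}\le1/e$ gives $\zeta\le e/(e-1)$. ∎

### C. Lower Bounds

Both bounds below hold for the given prices and $\tau$, and use only $T=\tau$.

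**Proposition 4.** *For every $w\ge0$, every online algorithm, randomized or not, has competitive ratio at least $\big(1/\zeta_{\rm ran}+p/\gamma\big)^{-1}$.*

*Proof.* Put $\varepsilon=p/\gamma$ and fix a positive integer $M$. For $1\le k\le\tau$, let $\mathbf d^k$ have demand $M$ in the first $k$ slots and zero afterwards.

On input $\mathbf d^\tau$, let $\pi_t=\mathbb E[\min\{n_t/M,1\}]$. No reservation expires within the horizon, so $\pi_t$ is non-decreasing. Let $J\in\{1,\dots,\tau,\infty\}$ be a random variable with $\Pr(J\le t)=\pi_t$, and set $Y=\varepsilon(J-1)$.

The algorithm cannot distinguish $\mathbf d^k$ from $\mathbf d^\tau$ during the first $k$ slots. In those slots, $f_t(x)\ge p(M-x)^+-pw$. Its expected cost on $\mathbf d^k$ is therefore at least
$$M\Big[\gamma\pi_k+p\sum_{t\le k}(1-\pi_t)+\theta k\Big]-pw\tau=M\gamma\,\mathbb E\Big[\psi(Y,\varepsilon k)+\frac{\theta}{p}\varepsilon k\Big]-pw\tau,\tag{8}$$
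where $\psi(y,x)=\min\{y,x\}+\mathbb I(y<x)$ is non-decreasing in $x$.

Independently, draw $X$ with
$$\Pr(X>x)=\begin{cases}e^{-\min\{x,s\}},&0\le x<1+s,\\0,&x\ge1+s,\end{cases}$$
and put $k=\lceil X/\varepsilon\rceil$. Since $0<X\le1+s\le\varepsilon\tau$, we have $1\le k\le\tau$. Integration gives $\mathbb E[X]=1$ and $\mathbb E[\min\{X,1\}]=1-se^{-s}$. For every $y\in[0,\infty]$,
$$\mathbb E[\psi(y,X)]=\int_0^y\Pr(X>x)\,dx+\Pr(X>y)\ge1.$$
Indeed, this expression equals $1+(y-s)e^{-s}$ for $s<y<1+s$ and equals $1$ otherwise. As $\varepsilon k\ge X$, the average of (8) is at least $M\gamma p'/p-pw\tau$.

Offline, one may reserve nothing or reserve $M$ VMs in the first slot. Thus $c^*\le M(\min\{pk,\gamma\}+\theta k)$. Since $\varepsilon k\le X+\varepsilon$,
$$\mathbb E[c^*]\le M\gamma\Big[1-se^{-s}+\varepsilon+\frac{\theta}{p}(1+\varepsilon)\Big]=M\gamma\,\frac{p'}{p}\Big(\frac1{\zeta_{\rm ran}}+\varepsilon\Big).$$
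Dividing and letting $M\to\infty$ proves the bound. ∎

**Proposition 5.** *Let $q=\lambda'$ if $w\ge1$, and $q=p'$ if $w=0$. Every deterministic online algorithm has competitive ratio at least $\big(1-(q-\theta)/\gamma\big)\zeta_{\rm det}(q)$.*

*Proof.* We may assume $q-\theta<\gamma$. Present one request per slot until the algorithm first reserves, and none afterwards.

If it never reserves, it pays $q\tau$, while $c^*\le\min\{q\tau,\gamma+\theta\tau\}$. The ratio is then at least $\zeta_{\rm det}(q)$.

If it first reserves in slot $j\le\tau$, it pays at least
$$q(j-1)+\gamma+\theta\ge\Big(1-\frac{q-\theta}{\gamma}\Big)(qj+\gamma).$$
Since $c^*\le\min\{qj,\gamma+\theta j\}$,
$$qj+\gamma=(\gamma+\theta j)+(1-\theta/q)\,qj\ge(2-\theta/q)c^*\ge\zeta_{\rm det}(q)c^*.\qquad∎$$

Hence Proposition 2 is tight up to discretization when $w=0$. It is also tight for every $w$ when $\theta=0$ and $\lambda\tau\ge2\gamma$, because then $\zeta_{\rm det}(\lambda')=\zeta_{\rm det}(p')=2$.

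### D. Large Edge Capacity

For $w\ge1$, Propositions 4 and 5 bound the deterministic ratio from below, up to discretization, by
$$\zeta_\infty=\max\{\zeta_{\rm det}(\lambda'),\ \zeta_{\rm ran}\}\le2.$$
We now approach this value as $w\to\infty$ by combining a schedule for heavy load with one for light load.

Extend (1) to nonnegative real schedules, on which it is convex. For an interval $I$ of slots, let $c_I(\mathbf r)$ be the part of (1) with $t\in I$. Let $D_I$ be the total demand in $I$, and let $c^*(I)$ be the optimal cost of serving $I$ alone, with no initial reservations.

**Lemma 4.** *A real online schedule $\tilde{\mathbf r}$ can be rounded online and deterministically. The extra cost is at most $p$ times the number of slots in which $d_t>0$ and $n_t(\tilde{\mathbf r})$ is not an integer.*

*Proof.* Let $\tilde R_t=\sum_{i\le t}\tilde r_i$ and $r_t=\lfloor\tilde R_t\rfloor-\lfloor\tilde R_{t-1}\rfloor$. Then $|\mathbf r|\le|\tilde{\mathbf r}|$ and
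$$n_t(\mathbf r)=\lfloor\tilde R_t\rfloor-\lfloor\tilde R_{t-\tau}\rfloor\ge\lfloor n_t(\tilde{\mathbf r})\rfloor.$$
Each $f_t$ is non-increasing and $p$-Lipschitz, and it vanishes when $d_t=0$. ∎

For heavy load, we use the **mean schedule** $\bar r_t=\mathbb E[r_t]$ of the randomized algorithm. Algorithm 1 compares $z$ only with numbers $i\lambda+jp$, where $i,j\in\mathbb N$ and $i+j\le\tau$. The mean is thus a weighted average of $O(\tau^2)$ deterministic online runs. By convexity and Proposition 3,
$$c(\bar{\mathbf r})\le\zeta_{\rm ran}c^*.\tag{9}$$

**Remark 2.** By (2), (9), and Lemma 4, the rounded mean schedule costs at most $(\zeta_{\rm ran}+p/(\kappa\bar d))c^*$, where $\bar d$ is the average demand over slots with positive demand. This deterministic guarantee holds for every $w$.

The **light schedule** $\mathbf a$ is defined as follows. If $\zeta_{\rm det}(\lambda')<2-\theta/\lambda'$, set $\mathbf a=0$. Otherwise, let $U_t$ be the value of $V(\gamma)$ for the prefix $d_1,\dots,d_t$, with $U_t=0$ for $t\le0$, and set
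$$a_t=\lfloor U_t/\gamma\rfloor-\lfloor U_{t-1}/\gamma\rfloor.$$
Since $U_t$ is non-decreasing, this is a valid integer schedule. Proposition 1 computes it online.

**Lemma 5.** *If $d_t\le w$ throughout $I=\{u+1,\dots,v\}$, then*
$$c_I(\mathbf a)\le\zeta_{\rm det}(\lambda')\,c^*(I)+\gamma\,\mathbb I(u>0).$$

*Proof.* In the first case of the definition, $c_I(\mathbf a)=\lambda'D_I$ and $\zeta_{\rm det}(\lambda')=\lambda'/\kappa$. The claim follows from (2).

In the second case, take a schedule attaining $U_t$, and let $b$ be its number of active reservations in slot $t$. Restricting it to shorter prefixes gives
$$U_t\ge U_{t-\tau}+\gamma b,\qquad U_t\ge U_{t-1}+f_t(b).$$
The first inequality gives $n_t(\mathbf a)=\lfloor U_t/\gamma\rfloor-\lfloor U_{t-\tau}/\gamma\rfloor\ge b$. The second then gives $f_t(n_t(\mathbf a))\le U_t-U_{t-1}$. Summing over $I$ and adding the fees,
$$c_I(\mathbf a)\le2(U_v-U_u)+\theta D_I+\gamma\,\mathbb I(u>0).$$

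Put $V_I=c^*(I)-\theta D_I$. Concatenating optimal schedules shows that $U_v-U_u\le V_I$. The edge alone can serve $I$, so $V_I\le\lambda D_I$ and hence $V_I\le(\lambda/\lambda')c^*(I)$. Therefore
$$2V_I+\theta D_I=c^*(I)+V_I\le(2-\theta/\lambda')c^*(I).\qquad∎$$

Let $S_t=\sum_{i\in W_t}d_i$ and $S_0=0$. Given an integer cutoff $1\le m\le w$, call slot $t$ *heavy* if $S_t>m$ and *light* otherwise. Divide time into maximal heavy and light runs, and let $h_m$ be the number of heavy runs.

Define a real online schedule $\mathbf r^m$ as follows. In a light slot, $r_t^m=a_t$. In each heavy run, it follows a fresh copy of the mean schedule, which is given only the demands of that run.

**Lemma 6.** $c(\mathbf r^m)\le\zeta_\infty c^*+(5\lambda m+\gamma)h_m$.

*Proof.* We first split the optimum at the boundaries between runs, of which there are at most $2h_m$. At a boundary between $t$ and $t+1$, one of these slots is light. The total demand in $W_t\cap W_{t+1}$ is thus at most $m\le w$.

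Move every reservation that is active in both $t$ and $t+1$ so that it starts at $t+1$. The schedule now separates at the boundary. Coverage falls only in $W_t\cap W_{t+1}$, where the edge can serve all demand, so the cost rises by at most $\lambda m$. Treating the boundaries from left to right gives
$$\sum_{\text{runs }I}c^*(I)\le c^*+2\lambda mh_m.\tag{10}$$

On a heavy run, $c_I(\mathbf r^m)\le\zeta_{\rm ran}c^*(I)$ by (9), since inherited reservations only lower the cost. On a light run that starts at slot $1$, $c_I(\mathbf r^m)=c_I(\mathbf a)$.

There are at most $h_m$ other light runs. In each, the first $\min\{\tau,|I|\}$ slots lie in the window of a light slot, so their terms $f_t$ total at most $\lambda m$. In its later slots, $n_t(\mathbf r^m)=n_t(\mathbf a)$. Thus $c_I(\mathbf r^m)\le c_I(\mathbf a)+\lambda m$.

Light slots have $d_t\le w$, so Lemma 5 applies to every light run. Summing over the runs and using (10),
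$$c(\mathbf r^m)\le\zeta_\infty(c^*+2\lambda mh_m)+(\lambda m+\gamma)h_m.$$
The lemma follows from $\zeta_\infty\le2$. ∎

The load may cross one cutoff often, but each crossing must be paid for by new demand. This suggests averaging over many cutoffs.

> **Algorithm 2** ($w\ge4$). Let $k=\lfloor\sqrt w\rfloor$ and $H=\sum_{m=k}^{k^2-1}1/m$. In slot $t$:
>
> 1. Compute $\tilde r_t=\sum_{m=k}^{k^2-1}r_t^m/(mH)$.
> 2. Round as in Lemma 4, and serve the demand as in Algorithm 1.

**Proposition 6.** *For $w\ge4$, the deterministic Algorithm 2 has competitive ratio*
$$\zeta_\infty+\frac1\kappa\Big(\frac{5\lambda+\gamma/k}{\ln k}+\frac{2p\tau}{k}\Big).$$
*For fixed prices and $\tau$, this is $\zeta_\infty+O(1/\log w)$.*

*Proof.* A heavy run for cutoff $m$ starts at $t$ exactly when $S_{t-1}\le m<S_t$. Hence
$$\sum_m h_m\le\sum_t(S_t-S_{t-1})^+\le D.$$
Convexity, Lemma 6, and $H\ge\ln k$ give
$$c(\tilde{\mathbf r})\le\zeta_\infty c^*+\frac1H\sum_{m=k}^{k^2-1}\Big(5\lambda+\frac\gamma m\Big)h_m\le\zeta_\infty c^*+\frac{5\lambda+\gamma/k}{\ln k}\,D.$$

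Suppose that the total demand in $(t-2\tau,t]$ is at most $k$. Then every slot of $W_t$ is light for every cutoff used, so $n_t(\tilde{\mathbf r})=n_t(\mathbf a)$ is an integer. Each request is counted in at most $2\tau$ of these totals, so at most $2\tau D/k$ slots fail the condition. By Lemma 4, rounding adds at most $2p\tau D/k$. Finally, $D\le c^*/\kappa$ by (2). ∎

If $\lambda\tau\le\gamma$, then $\zeta_{\rm det}(\lambda')=1$ and $\zeta_\infty=\zeta_{\rm ran}$. In this regime the advantage of randomization vanishes as $w\to\infty$, up to discretization.

## VI. Numerical Results

Table I evaluates the proved bounds; no simulation is involved. Both settings use $p'=0.067$ and $\lambda'=0.03$, as in [1]. The weekly setting is that of the experiments in [1], with $\theta=0$, $\gamma=1.0452$, and $\tau=168$. The yearly setting is the m3.medium contract listed there, with $\theta=0.016$, $\gamma=211$, and $\tau=8760$.

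**Table I.** Competitive ratios for $w\ge1$. Upper bounds are rounded up and lower bounds down.

| Bound | Weekly | Yearly |
|---|---|---|
| Upper bound of [1] | 6 | 7.286 |
| Deterministic upper bound (Proposition 2) | 2 | 1.672 |
| Deterministic upper bound as $w\to\infty$ (Proposition 6) | 2 | 1.389 |
| Deterministic lower bound (Propositions 4 and 5) | 1.942 | 1.388 |
| Randomized upper bound (Proposition 3) | 1.582 | 1.389 |
| Randomized lower bound (Proposition 4) | 1.436 | 1.388 |

The error term in Proposition 6 decays slowly, so that result mainly identifies the limit. For heavy workloads at moderate $w$, Remark 2 is the more useful deterministic guarantee.

## VII. Conclusion

For the hybrid edge-cloud model of [1], we reduced the competitive ratio from $\max\{6,2p/\lambda\}$ to at most $2$ deterministically and at most $e/(e-1)$ with randomization. Up to a factor $1+O(p/\gamma)$, the optimal randomized ratio is $\zeta_{\rm ran}$, which depends on neither the capacity nor the cost of the edge. To the same accuracy, the optimal deterministic ratio is $\zeta_{\rm det}(p')$ without an edge, approaches $\max\{\zeta_{\rm det}(\lambda'),\zeta_{\rm ran}\}$ for a large edge, and equals $2$ for every capacity when $\theta=0$ and $\lambda\tau\ge2\gamma$. For the remaining prices, its value at a fixed positive capacity is left open.
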